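\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{A stochastic maximum principle for a varying terminal time without the transversal crossing condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

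\noindent\textbf{Abstract}: We study a controlled diffusion that is stopped when the mean of a function of the state first reaches a given level. The existing maximum principles for this problem require the optimal mean to cross the level with a nonzero slope. We prove a global maximum principle with no condition on how the level is reached. The control domain is any Borel set, and the diffusion may be controlled. The data are twice differentiable in the state, with bounds and moduli of continuity uniform in the control. Suppose the level is reached before the horizon. If some control value can make the mean increase at that time, two multipliers suffice, and they satisfy a Hamiltonian identity. Otherwise, under further smoothness of the constraint, the principle holds with a third multiplier, and an example shows that it is false without it.

\medskip
\noindent\textbf{Keywords}: varying terminal time; tangential contact; stochastic maximum principle

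\noindent\textbf{MSC2020}: 93E20; 49K45; 60H10

\section{Introduction}

Let $T>0$, and let the state of a control system satisfy
\begin{equation}\label{sde}
X^u(t)=x_0+\int_0^tb(X^u(s),u(s))\dd s+\int_0^t\sigma(X^u(s),u(s))\dd W(s),\quad t\in[0,T].
\end{equation}
For costs on a fixed time interval, the maximum principle goes back to Bismut \cite{Bi} and Bensoussan \cite{Be} when the control domain is convex, and to Peng \cite{P} in general; see also \cite{YZ}. Yang \cite{Y} proposed to end the control as soon as a target is met in the mean. The terminal time and the cost then become
\begin{align}
\tau^u&=\inf\big\{t\in[0,T]:\E[\Phi(X^u(t))]\ge\alpha\big\}\wedge T,\label{time}\\
J(u)&=\E\Big[\int_0^{\tau^u}f(X^u(t),u(t))\dd t+\Psi(X^u(\tau^u))\Big].\label{cost}
\end{align}
The main result of that paper \cite[Theorem 3.10]{Y} is a local maximum principle for a convex control domain. It assumes that the optimal pair $(\bar u,\bar X)$ satisfies
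\[
(H_0)\qquad t\mapsto\tfrac{\mathrm d}{\mathrm dt}\E[\Phi(\bar X(t))]\ \text{ is continuous and nonzero at }\tau^{\bar u}.
\]

Shi and Yang \cite{SY} obtained the global principle for non-convex domains, again under $(H_0)$. Wang and Yang \cite{WY} treated recursive costs. Yang \cite{Y2} allowed a mean-field target and replaced continuity by a Lebesgue point condition, still with a nonzero slope. These works differentiate $u\mapsto\tau^u$ and divide by the slope. Without $(H_0)$ this map can be discontinuous; see \cite[Example 3.8]{Y} and \cite[Remark 2.5]{Y2}. Moreover, $(H_0)$ concerns the unknown optimal control, which in general is only measurable.

For deterministic exit time problems under an inward pointing condition, Cannarsa, Pignotti and Sinestrari \cite{CPS} fix the terminal multiplier by the vanishing of the Hamiltonian. Cannarsa, Mazzola and Nguyen \cite{CMN} also study optimal trajectories that arrive tangentially. Free terminal times, with no first-hitting requirement, are treated in \cite{CLV} for deterministic systems with measurable data, and in \cite{BLP} for a class of stochastic systems.

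In this paper we remove $(H_0)$, for data that are twice differentiable in $x$ with bounds and moduli of continuity uniform in $u$. Write $\tau=\tau^{\bar u}$, let $\cL$ be the generator of \eqref{sde}, and put
\[
g=\cL\Phi,\qquad \ell=f+\cL\Psi,\qquad h^+=\E\sup_ug(\bar X(\tau),u),\qquad h^-=\E\inf_ug(\bar X(\tau),u).
\]
Thus $h^+$ and $h^-$ are the extreme slopes available to the mean at time $\tau$. The form of the principle depends on $h^+$, and not on the slope that $\bar u$ actually uses. Theorem \ref{main} and Corollary \ref{cor} give the following.

\begin{itemize}
\item If $\tau<T$ and $h^+>0$, Peng's condition holds for the running cost $\lambda_0f$ and the terminal cost $\lambda_0\Psi+\lambda_1\Phi$, and $\E\inf_u(\lambda_0\ell+\lambda_1g)(\bar X(\tau),u)=0$. One can take $\lambda_0=1$ unless the contact is tangential and $h^-=0$.
\item If $\tau<T$ and $h^+=0$, such a rule can fail, even if $\lambda_0=0$ is allowed. When $g$ is also twice differentiable in $x$, we prove a rule with a third multiplier, which brings $g_x$ and $g_{xx}$ into the terminal values of the adjoint processes. This case is the analogue of the boundary of the usable part of a target in the sense of Isaacs \cite{I}.
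\item If the level is first reached at $T$, two multipliers suffice. Under $(H_0)$, the ratio $\lambda_1/\lambda_0$ may have to lie strictly between the two values offered in \cite{Y}.
\end{itemize}

The proof does not differentiate $\tau^u$. We use Peng's adjoint equations and spike variations spread over many short intervals, a classical device (see \cite{LY}). The main difficulty is to make the perturbed mean reach the level at a chosen time and not earlier. When $h^+=0$ this is done in Lemma \ref{land}.

Section 2 states the assumptions. Section 3 contains the lemmas, the maximum principle, three examples and the proof. Section 4 concludes. Appendix A gives a local version for compact convex control domains and once differentiable coefficients.

\section{The optimal control problem}

Let $W$ be a $d$-dimensional Brownian motion with augmented natural filtration $(\cF_t)$. The state takes values in $\R^m$, the columns of $\sigma$ are $\sigma^1,\dots,\sigma^d$, and $\alpha>\Phi(x_0)$. The control domain $U$ is a nonempty Borel subset of a Euclidean space. The set $\cU$ consists of the progressively measurable, square integrable, $U$-valued processes. A control is optimal if it minimizes \eqref{cost} over $\cU$.

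Call a Borel function $\psi$ on $\R^m\times U$ \emph{regular} if $\sup_u|\psi(x,u)|$ has polynomial growth and the family $\{\psi(\cdot,u):u\in U\}$ is equicontinuous on compact sets. Sums and products of regular functions are regular. The generator is
\[
\cL\phi(x,u)=\phi_x(x)^\top b(x,u)+\tfrac12\sum_j\sigma^j(x,u)^\top\phi_{xx}(x)\sigma^j(x,u).
\]

\begin{assumption}\label{A1}
The functions $b,\sigma,f,\Psi,\Phi$ are twice differentiable in $x$. They and their first two derivatives in $x$ are regular, and $b_x,b_{xx},\sigma_x,\sigma_{xx}$ are bounded.
\end{assumption}

\begin{assumption}\label{A2}
The function $g=\cL\Phi$ is twice differentiable in $x$, and $g_x,g_{xx}$ are regular.
\end{assumption}

\begin{remark}
Assumption \ref{A1} is in force except in Appendix A. It asks for no continuity in $u$. Its bounds are uniform in $u$, as in \cite[Chapter 3]{YZ}, so we do not cover data that grow with $u$ on an unbounded $U$. Assumption \ref{A2} is used only when $\tau<T$ and $h^+=0$. It holds if $\Phi\in C^4$ has derivatives of polynomial growth.
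\end{remark}

Below, $K$ is a constant that may change from line to line, and $\|\cdot\|_\varrho$ is the norm of $L^\varrho(\Omega)$. For every $\varrho\in[2,\infty)$ the standard estimates give, uniformly in the controls,
\begin{equation}\label{est}
\big\|\sup_t|X^u|\big\|_\varrho\le K,\quad \|X^u(t)-X^u(s)\|_\varrho\le K|t-s|^{1/2},\quad \big\|\sup_t|X^u-X^{u'}|\big\|_\varrho\le K|E|^{1/2},
\end{equation}
where $u=u'$ outside a Borel set $E\subset[0,T]$. By uniform integrability, a regular function $\psi$ has the following property.
\begin{itemize}
\item[(R)] If $Y_n,Y_n'$ are bounded in every $L^\varrho$ and $Y_n-Y_n'\to0$ in probability, then $\sup_u|\psi(Y_n,u)-\psi(Y_n',u)|\to0$ in every $L^\varrho$.
\end{itemize}

Define
\[
C^u(t)=\E\Big[\int_0^tf(X^u,u)\dd s+\Psi(X^u(t))\Big],\qquad M^u(t)=\E[\Phi(X^u(t))].
\]
Then $J(u)=C^u(\tau^u)$. By It\^o's formula,
\begin{equation}\label{der}
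(C^u,M^u)'(t)=\E[(\ell,g)(X^u(t),u(t))]\quad\text{for a.e. }t,
\end{equation}
so these curves are Lipschitz, uniformly in $u$.

We fix an optimal pair $(\bar u,\bar X)$, with curves $\bar C,\bar M$ and terminal time $\tau>0$. Note that $\bar M<\alpha$ on $[0,\tau)$.

\section{Preliminary results and maximum principle}

Lemma \ref{vel} describes the slopes available at time $\tau$. Lemmas \ref{exp} and \ref{var} give the variation of $(C^u,M^u)$ near $\tau$. Lemma \ref{land} controls the terminal time when $h^+=0$. Lemma \ref{ham} turns a variational inequality into the maximum condition and identifies the terminal value of the Hamiltonian.

\subsection{Preliminary lemmas}

Let $\cV$ be the set of square integrable $U$-valued random variables that are $\cF_t$-measurable for some $t<\tau$. For $v\in\cV$ put
\[
\av\psi_v=\E[\psi(\bar X(\tau),v)],\qquad \partial\phi(v)=(\phi_x,\phi_{xx})(\bar X(\tau),v).
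\]
We write $\partial\phi$ if $\phi$ does not depend on $u$.

The values of $\bar u$ after $\tau$ do not affect optimality. We take $\bar u$ equal on $(\tau,T]$ to a fixed element of $\cV$, called the \emph{continuation}, which we are free to choose. After a change on a null set of times, $\bar u(t)\in\cV$ for every $t$.

\begin{lemma}\label{vel}
Let $\psi$ be regular, with values in a Euclidean space.

(a) The set $\{\av\psi_v:v\in\cV\}$ is convex. Its closure contains every limit point, as $t\uparrow\tau$, of $(\tau-t)^{-1}\E\int_t^\tau\psi(\bar X,\bar u)\dd s$.

(b) If $\psi$ is real, then $\inf_{v\in\cV}\av\psi_v=\E\inf_u\psi(\bar X(\tau),u)$.
\end{lemma}

\begin{proof}
(a) Let $v,v'\in\cV$ be $\cF_t$-measurable, where $0<t<\tau$. The vector measure
\[
A\mapsto\E\big[1_A\big(\psi(\bar X(\tau),v)-\psi(\bar X(\tau),v')\big)\big]
\]
has no atoms on $\cF_t$, so its range is convex by Lyapunov's theorem. The variables $v1_A+v'1_{A^c}$ therefore realize the whole segment from $\av\psi_{v'}$ to $\av\psi_v$. The second claim follows, since $\E\psi(\bar X(s),\bar u(s))-\av\psi_{\bar u(s)}\to0$ as $s\to\tau$, by (R).

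(b) Let $\eta>0$. By equicontinuity there is a Borel map $w:\R^m\to U$ with finitely many values such that $\psi(x,w(x))\le\inf_u\psi(x,u)+\eta$ for $|x|\le1/\eta$. Take $v=w(\bar X(t))$. Let $t\uparrow\tau$, using (R), and then let $\eta\downarrow0$. This proves ``$\le$''. The reverse inequality is clear.
\end{proof}

In particular $h^+=\sup_{v\in\cV}\av g_v$, and $h^+\ge0$ whenever $\bar M(\tau)=\alpha$.

Fix $t\in(0,T]$, $\lambda_0\in\R$, and a square integrable $\cF_t$-measurable pair $\zeta=(\xi,\Xi)$ consisting of a vector and a symmetric matrix. Put
\[
H(x,u,p,q)=b(x,u)^\top p+\sum_j\sigma^j(x,u)^\top q^j-\lambda_0f(x,u).
\]
Peng's adjoint equations on $[0,t]$ are
\begin{equation}\label{adj}
\begin{aligned}
-\mathrm dp&=H_x\dd s-\sum_jq^j\dd W^j,\\
-\mathrm dP&=\Big[b_x^\top P+Pb_x+\sum_j\big(\sigma_x^{j\top}P\sigma_x^j+\sigma_x^{j\top}Q^j+Q^j\sigma_x^j\big)+H_{xx}\Big]\mathrm ds-\sum_jQ^j\dd W^j,\\
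p(t)&=-\xi,\qquad P(t)=-\Xi,
\end{aligned}
\end{equation}
with coefficients evaluated along $(\bar X,\bar u,p,q)$. This is a linear backward system with bounded coefficients. It has a unique solution, which is linear in $(\lambda_0,\zeta)$. The $L^2$ norm of the solution is bounded by $K$ times those of the terminal value and the free term \cite[Chapter 7]{YZ}.

With $\delta\varphi=\varphi(\bar X(s),u)-\varphi(\bar X(s),\bar u(s))$, set
\[
\cH(s,u)=p(s)^\top\delta b+\sum_jq^j(s)^\top\delta\sigma^j-\lambda_0\,\delta f+\tfrac12\sum_j\delta\sigma^{j\top}P(s)\,\delta\sigma^j .
\]
The next lemma is Peng's expansion, with a remainder estimate that is uniform in the terminal time and the terminal function.

\begin{lemma}\label{exp}
Let $\phi(x,u)$ be real, with $\phi,\phi_x,\phi_{xx}$ regular, and let $\lambda_0\in\{0,1\}$. There are $K$ and a function $\omega$ with $\omega(0+)=0$ such that the following holds. Let $t\in(0,T]$, let $v$ be $U$-valued and $\cF_t$-measurable, and let $u\in\cU$ equal $\bar u$ outside a set $E\subset[0,t]$ with $|E|\le\eps$. Solve \eqref{adj} with $\zeta=(\phi_x,\phi_{xx})(\bar X(t),v)$, and put $Z=1+|p|+|q|+|P|+|Q|$. Then, for $\eps\le1$,
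\begin{multline*}
\Big|\E\Big[\phi(X^u(t),v)-\phi(\bar X(t),v)+\int_0^t\big(\lambda_0f(X^u,u)-\lambda_0f(\bar X,\bar u)+\cH(s,u(s))\big)\mathrm ds\Big]\Big|\\
\le\eps\,\omega(\eps)+K\eps\Big(\E\int_EZ^2\dd s\Big)^{1/2}.
\end{multline*}
\end{lemma}

\begin{proof}
Put $y=X^u-\bar X$ and $\Delta\varphi=\varphi(X^u,u)-\varphi(\bar X,\bar u)$. For each scalar component $\varphi$ of $b,\sigma,f$, Taylor's formula, \eqref{est} and (R) give
\[
\big\|\Delta\varphi-\delta\varphi-\varphi_x^\top y-\tfrac12y^\top\varphi_{xx}y\big\|_4\le\eps\,\omega(\eps)+K\sqrt\eps\,1_E(s).
\]
Hence $e^0=\Delta b-b_xy$ and $e^j=\Delta\sigma^j-\sigma^j_xy$ have $L^4$ norms at most $K(\eps+1_E)$, and $\|e^j-\delta\sigma^j\|_4\le K(\eps+\sqrt\eps\,1_E)$.

Let $V=p^\top y+\frac12y^\top Py$. By It\^o's formula and \eqref{adj}, the drift of $V$ minus $\lambda_0\Delta f$ equals
\[
\Delta H-H_x^\top y-\tfrac12y^\top H_{xx}y+y^\top Pe^0+\sum_j\Big(y^\top Q^je^j+(\sigma_x^jy)^\top Pe^j+\tfrac12e^{j\top}Pe^j\Big).
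\]
This differs from $\cH(s,u(s))$ by at most $Z(s)S(s)$, where $\|S(s)\|_2\le\eps\,\omega(\eps)+K\sqrt\eps\,1_E(s)$ after enlarging $\omega$. The stochastic integrals have zero mean, since their integrands are bounded by $Z$ times a random variable with all moments.

Finally, $V(0)=0$, and $-V(t)$ differs from $\phi(X^u(t),v)-\phi(\bar X(t),v)$ by at most $\eps\,\omega(\eps)$ in $L^1$. Integrate and apply the Cauchy--Schwarz inequality, noting that $\E\int_0^tZ^2\dd s\le K$.
\end{proof}

We now define the variations. Let $\cU_0$ be the set of controls on $[0,\tau]$ that agree with $\bar u$ on $[t_0,\tau]$ for some $t_0\in(0,\tau)$. They are extended to $[0,T]$ by the continuation. Let $\Pi$ be the convex cone of finite formal sums $\pi=\sum_ia_i[u_i]$ with $a_i\ge0$ and $u_i\in\cU_0$. With $t_0$ common to the $u_i$, and $t\ge t_0$, put
\[
\Lambda_t(\lambda_0,\zeta;\pi)=-\sum_ia_i\,\E\int_0^{t_0}\cH(s,u_i(s))\dd s,
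\]
where $\cH$ comes from \eqref{adj} on $[0,t]$. This is linear in $\pi$, and linear and continuous in $(\lambda_0,\zeta)$. We abbreviate
\[
\Lambda=\Lambda_\tau,\qquad c(\pi)=\Lambda(1,\partial\Psi;\pi),\qquad\mu(\pi)=\Lambda(0,\partial\Phi;\pi).
\]
These quantities do not depend on the continuation.

Let $\eps\sum_ia_i\le1$. Cut $[0,t_0]$ into $n$ equal cells. In each cell use $u_1,u_2,\dots$ on consecutive intervals of relative lengths $\eps a_1,\eps a_2,\dots$, and use $\bar u$ at all other times. Call this control $u^{\eps,n,a}$. An \emph{$\eps$-limit of $\pi$} is a uniform limit $(C,M)$ of the curves of $u^{\eps,n,a^n}$ along a sequence of integers $n\to\infty$, where $a^n\to a$. Such limits exist by the Arzel\`a--Ascoli theorem.

If $t^*$ is a limit point of the terminal times of these controls, then optimality of $\bar u$ gives
\begin{equation}\label{tstar}
C(t^*)\ge\bar C(\tau),\qquad M\le\alpha\text{ on }[0,t^*],\qquad M(t^*)=\alpha\text{ unless }t^*=T.
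\end{equation}

\begin{lemma}\label{var}
Fix the controls $u_i$, and let $a$ range over a bounded set. Every $\eps$-limit of $\pi$ satisfies $\sup_t|M-\bar M|\le K\sqrt\eps$ and
\begin{equation}\label{v1}
C(t)=\bar C(t)+\eps\big(c(\pi)+o(1)\big),\qquad M(t)=\bar M(t)+\eps\big(\mu(\pi)+o(1)\big).
\end{equation}
Under Assumption \ref{A2}, for $t<t'$ we also have
\begin{equation}\label{v2}
M(t')-M(t)=\bar M(t')-\bar M(t)+\eps\int_t^{t'}\Lambda\big(0,\partial g(\bar u(s));\pi\big)\dd s+\eps(t'-t)\,o(1).
\end{equation}
Here $o(1)\to0$ as $(\eps,t,t')\to(0,\tau,\tau)$, uniformly in $a$ and in the choice of the limit.
\end{lemma}

\begin{proof}
The first bound follows from \eqref{est}. Let $u^n$ be the controls that define the limit. The indicator of the set on which $u^n$ uses $u_i$ converges to $\eps a_i$ weakly$^*$ in $L^\infty(0,t_0)$.

Fix $t>t_0$ and apply Lemma \ref{exp} to $u^n$, with $v=\bar u(t)$. The adjoint processes do not depend on $n$. Hence $\E\int_0^t\cH(s,u^n(s))\dd s\to-\eps\Lambda_t(\lambda_0,\zeta;\pi)$, and the limit of $\E\int_EZ^2\dd s$ is at most $K\eps$. It follows that
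\begin{multline}\label{v3}
\limsup_n\Big|\E\Big[\phi(X^{u^n}(t),v)-\phi(\bar X(t),v)+\lambda_0\int_0^t\big(f(X^{u^n},u^n)-f(\bar X,\bar u)\big)\mathrm ds\Big]\\
-\eps\Lambda_t(\lambda_0,\zeta;\pi)\Big|=o(\eps),
\end{multline}
uniformly in $t$ and $a$.

Next let $t_0\le t_1\le t_2$. Extend the solution of \eqref{adj} with data $(t_1,\lambda_0,\zeta_1)$ to $[0,t_2]$ by keeping $(p,P)$ constant and setting $(q,Q)=0$. The extension solves the system on $[0,t_2]$ with an extra free term supported in $[t_1,t_2]$. The $L^2$ estimate for \eqref{adj} therefore yields
\[
|\Lambda_{t_1}(\lambda_0,\zeta_1;\pi)-\Lambda_{t_2}(\lambda_0,\zeta_2;\pi)|\le K\Big(\|\zeta_1-\zeta_2\|_2+(t_2-t_1)^{1/2}(|\lambda_0|+\|\zeta_1\|_2)\Big).
\]
By (R), we may thus replace $\Lambda_t(\lambda_0,\zeta;\pi)$ in \eqref{v3} by $\Lambda(\lambda_0,\partial\phi(\bar u(t));\pi)+o(1)$.

The choices $(\lambda_0,\phi)=(1,\Psi)$ and $(0,\Phi)$ give \eqref{v1}. For \eqref{v2} take $(\lambda_0,\phi)=(0,g)$. Since $u^n(t)=\bar u(t)$, the expectation in \eqref{v3} is then $(M^{u^n}-\bar M)'(t)$, which is bounded uniformly in $n$ and $t$. Integrate in time and use Fatou's lemma.
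\end{proof}

Under Assumption \ref{A2}, define
\[
\Gamma=\bigcap_{\eta>0}\overline{\operatorname{co}}\,\big\{\partial g(v):v\in\cV,\ \av g_v\ge h^+-\eta\big\},\qquad \nu(\pi)=\min_{\chi\in\Gamma}\Lambda(0,\chi;\pi),
\]
with closures in $L^2$. The sets in the intersection are nested, nonempty, convex and weakly compact, so $\Gamma$ is nonempty, convex and weakly compact. The function $\nu$ is concave and positively homogeneous.

If $g$ does not depend on $u$, then $\Gamma=\{\partial g\}$. The set is also a singleton if $U$ is compact, $g,g_x,g_{xx}$ are continuous, and $g(\bar X(\tau),\cdot)$ has almost surely a unique maximizer $v^*$. Indeed, maximizing sequences then tend to $v^*$ in probability, so $\Gamma=\{(g_x,g_{xx})(\bar X(\tau),v^*)\}$.

\begin{lemma}\label{land}
Let Assumption \ref{A2} hold, let $\tau<T$ and $h^+=0$, and suppose that $\mu$ takes both signs on $\Pi$. Suppose that, for some continuation, there are $A,B\in\R$ and sequences $\eps_k\to0+$, $t_k\to\tau$, $B_k\to B$ with
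\begin{equation}\label{l1}
\begin{gathered}
\bar M(t_k)=\alpha+o(\eps_k),\qquad\bar C(t_k)=\bar C(\tau)+\eps_kA+o(\eps_k),\\
\bar M(t_k)-\bar M(t)\ge\eps_kB_k(t_k-t)\quad\text{for }0\le t\le t_k .
\end{gathered}
\end{equation}
Then no $\pi\in\Pi$ satisfies $\mu(\pi)=0$, $c(\pi)+A<0$ and $\nu(\pi)+B>0$.
\end{lemma}

\begin{proof}
Suppose that such a $\pi$ exists. Adding small multiples of variations with $\mu<0$ and $\mu>0$, we obtain $\pi_0,\pi_1$ and $\delta>0$ with
\[
\mu(\pi_0)<0<\mu(\pi_1),\qquad c(\pi_i)+A<-\delta,\qquad\nu(\pi_i)+B>\delta\quad(i=0,1).
\]
Write $\pi_\vartheta=(1-\vartheta)\pi_0+\vartheta\pi_1$, $\vartheta\in[0,1]$, using one common list of controls.

\emph{Step 1.} We claim that there is $N\ge0$ such that
\begin{equation}\label{l2}
\Lambda(0,\partial g(v);\pi_\vartheta)\ge\delta-B+N\av g_v\qquad\text{for all }v\in\cV,\ \vartheta\in[0,1].
\end{equation}
By linearity it suffices to treat $\vartheta=0,1$. There is $\eta_0>0$ such that the left side is at least $\delta-B$ whenever $\av g_v\ge-\eta_0$. Otherwise a weak limit point of a violating sequence $\partial g(v_n)$ would lie in $\Gamma$ and contradict $\nu(\pi_\vartheta)>\delta-B$. Since $\av g_v\le h^+=0$, inequality \eqref{l2} holds for these $v$ and every $N\ge0$. For the remaining $v$ it holds when $N$ is large, because the left side is bounded.

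\emph{Step 2.} Insert \eqref{l2} with $v=\bar u(s)$ into \eqref{v2}, and use $\av g_{\bar u(s)}=\bar M'(s)+o(1)$ as $s\to\tau$. We obtain $\eta>0$ with the following property. For all large $k$, all $\vartheta$, every $\eps_k$-limit of $\pi_\vartheta$ and all $t\in[\tau-\eta,t_k)$,
\begin{align*}
M(t_k)-M(t)&\ge(1+\eps_kN)\big(\bar M(t_k)-\bar M(t)\big)+\eps_k(\delta/2-B)(t_k-t)\\
&\ge\eps_k\big[(1+\eps_kN)B_k-B+\delta/2\big](t_k-t)>0 .
\end{align*}
By Lemma \ref{var} and \eqref{l1}, for large $k$ all these limits also satisfy $M<\alpha$ on $[0,\tau-\eta]$ and $C(t_k)<\bar C(\tau)$. Moreover, $M(t_k)<\alpha$ if $\vartheta=0$, and $M(t_k)>\alpha$ if $\vartheta=1$. Fix such a $k$, with $t_k<T$.

\emph{Step 3.} Let $u^{n,\vartheta}$ be the control with $n$ cells built from $\pi_\vartheta$ and $\eps_k$. By compactness, for all large $n$ the number $M^{u^{n,\vartheta}}(t_k)$ is below $\alpha$ at $\vartheta=0$ and above $\alpha$ at $\vartheta=1$. It is continuous in $\vartheta$ by \eqref{est}, so it equals $\alpha$ at some $\vartheta_n$.

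Along a subsequence, $\vartheta_n\to\vartheta$ and the curves converge to an $\eps_k$-limit $(C,M)$ of $\pi_\vartheta$ with $M(t_k)=\alpha$. By Step 2, $M<\alpha$ on $[0,t_k)$. The terminal times of the controls $u^{n,\vartheta_n}$ are at most $t_k$, so $t^*\le t_k$ in \eqref{tstar}. Hence $t^*=t_k$ and $C(t_k)\ge\bar C(\tau)$. This contradicts Step 2.
\end{proof}

\begin{lemma}\label{ham}
Suppose that $\Lambda(\lambda_0,\zeta;\pi)\ge0$ for all $\pi\in\Pi$.

(a) The solution of \eqref{adj} on $[0,\tau]$ satisfies, for every $u(\cdot)\in\cU$ and in particular for every constant $u\in U$,
\begin{equation}\label{MP}
\cH(t,u(t))\le0\qquad\text{for a.e. }t\in[0,\tau],\ \text{almost surely.}
\end{equation}

(b) Suppose also that $\zeta=\partial\phi$, where $\phi\in C^2(\R^m)$ has derivatives of polynomial growth. Put $\psi=\lambda_0f+\cL\phi$. Then
\[
\lim_{t\uparrow\tau}\frac1{\tau-t}\,\E\int_t^\tau\psi(\bar X,\bar u)\dd s=\E\inf_u\psi(\bar X(\tau),u).
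\]
\end{lemma}

\begin{proof}
(a) Test with the control equal to $u$ on $\{(t,\omega):t<t_0,\ \cH(t,u(t))>0\}$ and to $\bar u$ elsewhere. Then let $t_0\uparrow\tau$.

(b) Write $\bar\sigma=\sigma(\bar X,\bar u)$. Taylor's formula and \eqref{adj} give two expansions in $L^2$:
\begin{align*}
p(\tau)&=-\phi_x(\bar X(t))-\int_t^\tau\phi_{xx}(\bar X(t))\bar\sigma(s)\dd W(s)+o(\sqrt{\tau-t}),\\
p(\tau)&=p(t)+\int_t^\tau q(s)\dd W(s)+o(\sqrt{\tau-t}).
\end{align*}
Subtract them and remove the conditional expectation given $\cF_t$. It\^o's isometry yields
\[
\E\int_t^\tau|q(s)+\phi_{xx}(\bar X(t))\bar\sigma(s)|^2\dd s=o(\tau-t).
\]
The processes $p$ and $P$ are continuous in $L^2$. Thus $(p,q,P)$ equals $-(\phi_x(\bar X),\phi_{xx}(\bar X)\bar\sigma,\phi_{xx}(\bar X))$ up to an error whose squared norm in $L^2([t,\tau]\times\Omega)$ is $o(\tau-t)$. With these values in place of $(p,q,P)$, the function $\cH(s,v)$ is exactly $\psi(\bar X,\bar u)-\psi(\bar X,v)$.

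Every $v\in\cV$ is an admissible control value near $\tau$. So (a) gives
\[
\E\int_t^\tau\psi(\bar X,\bar u)\dd s\le(\tau-t)\big(\av\psi_v+o(1)\big).
\]
The upper bound now follows from Lemma \ref{vel}(b). The lower bound follows from (R).
\end{proof}

\subsection{Stochastic maximum principle}

When $\bar M(\tau)=\alpha$, define
\[
\beta=\limsup_{t\uparrow\tau}\frac{\bar C(t)-\bar C(\tau)}{\tau-t},\qquad
\gamma=\liminf_{t\uparrow\tau}\frac{2(\alpha-\bar M(t))}{(\tau-t)^2},\qquad
\bar\kappa=\limsup_{t\uparrow\tau}\frac{\bar C(t)-\bar C(\tau)}{\alpha-\bar M(t)}.
\]
The four cases in the following theorem exhaust all possibilities.

\begin{theorem}\label{main}
Let Assumption \ref{A1} hold, and let $(\bar u,\bar X)$ be an optimal pair. In case (ii) below, let Assumption \ref{A2} hold as well. Then there are $(\lambda_0,\lambda_1,\lambda_2)\ne0$ with $\lambda_0,\lambda_2\ge0$, and in case (ii) an element $\chi\in\Gamma$, such that the solution of \eqref{adj} on $[0,\tau]$ with
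\begin{equation}\label{term}
\zeta=\lambda_0\,\partial\Psi+\lambda_1\,\partial\Phi-\lambda_2\,\chi
\end{equation}
satisfies the maximum condition \eqref{MP}. Outside case (ii), $\lambda_2=0$ and the last term is absent. The multipliers can be chosen with the following further properties.

(i) If $\tau<T$ and $h^+>0$, then
\begin{equation}\label{H1}
\E\inf_{u\in U}(\lambda_0\ell+\lambda_1g)(\bar X(\tau),u)=0 .
\end{equation}

(ii) If $\tau<T$ and $h^+=0$, then $\beta,\gamma$ are finite and $\gamma\lambda_2\le\beta\lambda_0$. If $g$ does not depend on $u$, then also
\begin{equation}\label{H2}
\E\inf_{u\in U}(\lambda_0\ell+\lambda_1g-\lambda_2\cL g)(\bar X(\tau),u)=0 .
\end{equation}

(iii) If $\tau=T$ and $\bar M(T)=\alpha$, then $\lambda_1\ge0$. If moreover $\bar\kappa<\infty$, then $\lambda_0=1$ and $\lambda_1\le\max(\bar\kappa,0)$.

(iv) If $\bar M<\alpha$ on $[0,T]$, then $\lambda_0=1$ and $\lambda_1=0$.
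\end{theorem}

\begin{corollary}\label{cor}
Let Assumption \ref{A1} hold and let $\tau<T$.

(a) If $\limsup_{t\uparrow\tau}(\alpha-\bar M(t))/(\tau-t)>0$, then case (i) occurs, and one can take
\[
\lambda_0=1,\qquad\lambda_1=\kappa^*:=\sup\big\{-\av\ell_v/\av g_v:\ v\in\cV,\ \av g_v>0\big\}.
\]
Moreover, $\bar C+\kappa^*\bar M$ has left derivative zero at $\tau$.

(b) If $h^-h^+\ne0$, then case (i) occurs with $\lambda_0=1$, whatever the type of contact.

(c) If $\bar\kappa<\infty$, for instance if $\ell\ge0$, then \eqref{MP} holds with $\lambda_2=0$ and some $(\lambda_0,\lambda_1)\ne0$, $\lambda_0\ge0$.
\end{corollary}

\begin{remark}
Under $(H_0)$, or its Lebesgue point version, $\bar M$ has a positive left derivative at $\tau$. Part (a) then shows that $\bar C$ has a left derivative too, and that $\kappa^*=-\bar C'_-(\tau)/\bar M'_-(\tau)$. If $t\mapsto\E\ell(\bar X(t),\bar u(t))$ is continuous at $\tau$, this is, up to the sign convention, the coefficient of the additional terms in \cite{Y,SY}. The formula for $\kappa^*$ shows that it is determined by the terminal state alone.

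The dynamics of \cite[Example 3.8]{Y} have $h^\pm=\pm2$. For costs satisfying Assumption \ref{A1}, part (b) therefore covers both shapes of the mean that are excluded there, the corner and the tangent parabola.
\end{remark}

\begin{remark}
If $\gamma>0$ in case (ii), then $\lambda_2>0$ forces $\lambda_0>0$. If $\gamma=0$ and $\Gamma$ contains a multiple of $\partial\Phi$, then \eqref{MP} holds trivially with $\lambda_0=0$ and $\zeta=0$. The same happens in any Fritz John rule with dependent constraint gradients.
\end{remark}

It is natural to compare Theorem \ref{main} with the rules for constrained problems. A control with $\tau^u<T$ satisfies $M^u<\alpha$ on $[0,\tau^u)$ and $M^u(\tau^u)=\alpha$. If the first condition is treated as a state constraint $M^u\le\alpha$, the usual rule holds for every such control: a Dirac mass at $\tau^u$ cancels the endpoint multiplier. This is the degeneracy studied in \cite{AA}. If the first condition is dropped, one is led to a rule with two multipliers. Our first example shows that this rule is false for \eqref{cost}.

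\begin{example}[The third multiplier is needed]
Let $U=\{-2,-1\}$ or $U=[-2,-1]$, and let
\[
\mathrm dX_1=X_2\dd t+\mathrm dW,\qquad\mathrm dX_2=u\dd t,\qquad X(0)=(0,3).
\]
Take $T=6$, $\Phi=x_1$, $\alpha=5/2$, $f=-1$ and $\Psi=x_2^2+x_2$. Let $\bar u=-2$ on $[0,1]$ and $\bar u=-1$ afterwards. Then $\bar X_2(t)=\max(3-2t,2-t)$, $\tau=2$ and $J(\bar u)=-2$.

This control is optimal. For any $u$, put $z=\E X^u_2=(M^u)'$. If the level is reached, then $z(\tau^u)\ge0$. If also $\tau^u>2$, the bounds $-2\le z'\le-1$ give $z\ge\bar X_2$ on $[0,2]$, so $M^u(2)\ge\alpha$, a contradiction. Thus $\tau^u\le2$, and Jensen's inequality gives $J(u)\ge-2$. If the level is not reached, then $z(6)\le-3$ and $J(u)\ge0$.

Here $g=x_2$ and $h^+=0$. We have $\cH(t,u)=p_2(t)(u-\bar u(t))$, where
\[
p_2(t)=\lambda_2-\lambda_0-\lambda_1(2-t).
\]
Condition \eqref{MP} says that $p_2\le0$ on $[0,1]$ and $p_2\ge0$ on $[1,2]$. This means $\lambda_1\ge0$ and $\lambda_2=\lambda_0+\lambda_1$. Hence $\lambda_2=0$ forces $\lambda_0=\lambda_1=0$. Identity \eqref{H2} reads $\lambda_1=\lambda_0$, so the theorem determines the multipliers up to scale as $(1,1,2)$.
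\end{example}

\begin{example}[Case (i) can be abnormal]
Let $U=[0,1]$, $\mathrm dX_1=(X_2+u^2)\dd t$, $\mathrm dX_2=-2\dd t$ and $X(0)=(0,2)$. Take $T=2$, $\Phi=x_1$, $\alpha=1$, $f=-1-u$ and $\Psi=0$. Then $\tau^u\le1$ and $\E\int_0^{\tau^u}u^2\dd t=(1-\tau^u)^2$. The Cauchy--Schwarz inequality gives $J(u)\ge-1$, so $\bar u=0$ is optimal.

We have $h^-=0$, $h^+=1$ and $\cH(t,u)=\lambda_0u-\lambda_1u^2$. Thus \eqref{MP} forces $\lambda_0=0$, and the condition $h^-\ne0$ in Corollary \ref{cor}(b) cannot be dropped.
\end{example}

\begin{example}[An intermediate multiplier in case (iii)]
Let $U=[0,2]$, $\mathrm dX=u\dd t$, $X(0)=0$, $T=\alpha=1$, $\Phi=x$, $\Psi=0$ and $f=(u-1)^2-u-1$. Then $J(u)\ge-M^u(\tau^u)-\tau^u\ge-2$. So $\bar u=1$ is optimal, and it satisfies $(H_0)$. Here $\bar\kappa=2$, and \eqref{MP} holds exactly when $\lambda_1=\lambda_0$.

The two alternatives in \cite[Theorem 3.10(ii)]{Y} correspond to $\lambda_1/\lambda_0=2$ and $\lambda_1/\lambda_0=0$. They read $1-u\le0$ and $u-1\le0$, and neither holds for all $u\in U$. The choice between them must therefore depend on $u$, whereas Theorem \ref{main}(iii) gives one multiplier for all $u$.
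\end{example}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{ham}(a) and linearity, \eqref{MP} follows from
\begin{equation}\label{goal}
\lambda_0c(\pi)+\lambda_1\mu(\pi)-\lambda_2\Lambda(0,\chi;\pi)\ge0\qquad\text{for all }\pi\in\Pi .
\end{equation}
We shall use the following form of the separation theorem.
\begin{itemize}
\item[(S)] A convex cone in $\R^2$ that misses the open negative quadrant lies in a half-plane $\{\rho_0z_0+\rho_1z_1\ge0\}$, where $\rho_0,\rho_1\ge0$ and $\rho_0+\rho_1=1$.
\end{itemize}

\textbf{Case (i).} Let $t_k$ be the first time at which $\bar M=\alpha-1/k$, for large $k$. Then $s_k=\tau-t_k\to0+$. Along a subsequence,
\[
s_k^{-1}\big(\bar C(\tau)-\bar C(t_k),\ \alpha-\bar M(t_k)\big)\to(\bar l,\bar h),\qquad\bar h\ge0.
\]
Consider the convex cone
\[
\mathcal K=\big\{(c(\pi)-r\bar l,\ \mu(\pi)-r\bar h):\pi\in\Pi,\ r>0\big\}.
\]
We claim that
\begin{equation}\label{claim}
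z_0-z_1\av\ell_v/\av g_v\ge0\qquad\text{if }(z_0,z_1)\in\mathcal K,\ z_1<0,\ v\in\cV,\ \av g_v>0 .
\end{equation}

Let $(z_0,z_1)$ come from $(\pi,r)$, and put $\eps_k=s_k/r$. By \eqref{v1}, an $\eps_k$-limit of $\pi$ satisfies
\[
C(t_k)=\bar C(\tau)+\eps_k(z_0+o(1)),\qquad M(t_k)=\alpha+\eps_k(z_1+o(1)).
\]
We have $\bar M\le\bar M(t_k)$ on $[0,t_k]$. So for a small fixed $\eta$, large $k$ and $t\in[\tau-\eta,t_k]$,
\[
M(t)\le\bar M(t_k)+\eps_k\big(\mu(\pi)+|z_1|/2\big)=\alpha+\eps_k\big(z_1/2+o(1)\big)<\alpha .
\]
Also $M<\alpha$ on $[0,\tau-\eta]$ for large $k$. Choose a control $u^k$ whose curves are so close to this limit that the two expansions, and the strict inequality on $[0,t_k]$, remain true.

Now replace $u^k$ by $v$ after $t_k$, which is admissible for large $k$. Fix $L>|z_1|/\av g_v$. By \eqref{est}, \eqref{der} and (R), the new curves have derivative $(\av\ell_v,\av g_v)+o(1)$ on $[t_k,t_k+L\eps_k]\subset[0,T)$. The level is therefore first reached at $t_k+\eps_k(|z_1|/\av g_v+o(1))$, and the cost is
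\[
\bar C(\tau)+\eps_k\big(z_0-z_1\av\ell_v/\av g_v+o(1)\big).
\]
Optimality gives \eqref{claim}.

Since $h^+>0$, the number $\kappa^*$ of Corollary \ref{cor} lies in $(-\infty,\infty]$. If $\kappa^*=\infty$, then \eqref{claim} shows that $z_1\ge0$ on $\mathcal K$, and we take $(\lambda_0,\lambda_1)=(0,1)$. Otherwise (S) applies to $\{(z_0+\kappa^*z_1,z_1):z\in\mathcal K\}$, and we take $(\lambda_0,\lambda_1)=(\rho_0,\rho_0\kappa^*+\rho_1)\ne0$. In both cases
\begin{equation}\label{two}
\lambda_0z_0+\lambda_1z_1\ge0\ \text{ on }\mathcal K,\qquad\lambda_0\av\ell_v+\lambda_1\av g_v\ge0\ \text{ whenever }\av g_v>0 .
\end{equation}
In the first inequality, letting $r\to0$ gives \eqref{goal}, and taking $\pi=0$ gives $\lambda_0\bar l+\lambda_1\bar h\le0$.

By Lemma \ref{vel}(a), $(\bar l,\bar h)$ lies in the closure of the convex set $\{(\av\ell_v,\av g_v):v\in\cV\}$. Since $\bar h\ge0$ and $h^+>0$, it is a limit of points of this set with positive second coordinate. The second inequality in \eqref{two} now gives
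\begin{equation}\label{bal}
\lambda_0\bar l+\lambda_1\bar h=0 .
\end{equation}
Lemma \ref{ham}(b), with $\phi=\lambda_0\Psi+\lambda_1\Phi$, turns \eqref{bal} into \eqref{H1}.

\medskip
\textbf{Case (ii).} \emph{Step 1: choice of times.} For $t<\tau$, apply It\^o's formula to $s\mapsto g(\bar X(s),\bar u(t))$ on $[t,\tau]$. This gives, for a.e. $t$,
\[
\bar M'(t)\le\av g_{\bar u(t)}+K(\tau-t)\le K(\tau-t).
\]
Hence $D(s)=\alpha-\bar M(\tau-s)$ satisfies $D'(s)\le Ks$ a.e., and $0<D(s)\le Ks^2$ on $(0,\tau]$. In particular $\gamma$ is finite. So is $\beta$, because $\bar C$ is Lipschitz.

For $\theta>0$, let $s(\theta)$ maximize $\theta s-D(s)$ over $[0,\tau]$, and call the maximum $D^*(\theta)$. Then $s(\theta)>0$, $s(\theta)\to0$ as $\theta\to0$, and
\begin{equation}\label{supp}
D(s)-D(s(\theta))\ge\theta(s-s(\theta)),\qquad s\in[0,\tau].
\end{equation}
Letting $s\downarrow s(\theta)$ shows that $\theta\le Ks(\theta)$ for small $\theta$. So $\bar\gamma=\limsup_{\theta\to0}\theta/s(\theta)$ is finite.

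We claim that $\bar\gamma\ge\gamma$. Let $0<\gamma'<\gamma$. The convex function $D^*$ vanishes at $0$ and has subgradient $s(\theta)$ at $\theta$. Therefore, for small $\theta$,
\[
\int_0^\theta s(\theta')\dd\theta'=D^*(\theta)\le\theta s(\theta)-\tfrac12\gamma's(\theta)^2\le\frac{\theta^2}{2\gamma'} .
\]
Thus $\liminf_{\theta\to0}s(\theta)/\theta\le1/\gamma'$, which proves the claim.

Choose $\theta_k\to0$ such that, with $s_k=s(\theta_k)$ and $t_k=\tau-s_k$,
\[
\theta_k/s_k\to\bar\gamma,\qquad(\bar C(\tau)-\bar C(t_k))/s_k\to\bar l
\]
for some $\bar l$. Then $-\bar l\le\beta$.

\emph{Step 2: an inconsistent system.} If $\mu\ge0$ on $\Pi$, or $\mu\le0$ on $\Pi$, then $(0,1,0)$ or $(0,-1,0)$ has all the required properties. Assume therefore that $\mu$ takes both signs. Let $I=\R$ if $g$ does not depend on $u$, and $I=[0,\infty)$ otherwise. We show that
\begin{equation}\label{sys}
\mu(\pi)=0,\qquad c(\pi)-r\bar l<0,\qquad\nu(\pi)+r\bar\gamma>0
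\end{equation}
has no solution in $\Pi\times I$.

For $r>0$, apply Lemma \ref{land} with $\eps_k=s_k/r$, $A=-r\bar l$ and $B_k=r\theta_k/s_k$. Its hypotheses follow from $D(s_k)\le Ks_k^2$ and \eqref{supp}. The case $r=0$ follows, because the inequalities in \eqref{sys} are strict.

Now let $g$ be independent of $u$, and suppose that \eqref{sys} has a solution with $r<0$. In this case $\bar M'(t)=\E g(\bar X(t))$ is Lipschitz, with derivative $\E\cL g(\bar X,\bar u)$. We have $\bar M'(\tau)=0$, and $\bar M'(t_k)=\theta_k$ by \eqref{supp}. Hence
\begin{equation}\label{avg}
s_k^{-1}\,\E\int_{t_k}^\tau(\ell,g,\cL g)(\bar X,\bar u)\dd s\to(\bar l,0,-\bar\gamma).
\end{equation}
By Lemma \ref{vel}(a), we can choose $v\in\cV$ with $(\av\ell_v,\av{\cL g}_v)$ so close to $(\bar l,-\bar\gamma)$ that
\[
A=|r|\av\ell_v,\qquad B=|r|\min(\av{\cL g}_v,0)
\]
satisfy $c(\pi)+A<0$ and $\nu(\pi)+B>0$.

Take $v$ as the continuation, and put $\eps_k=1/k$ and $t_k'=\tau+|r|\eps_k$. As $t\downarrow\tau$,
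\[
\bar C'(t)=\av\ell_v+o(1),\qquad\bar M'(t)=(t-\tau)\big(\av{\cL g}_v+o(1)\big).
\]
This gives the first line of \eqref{l1} at the times $t_k'$. It also gives $\bar M'\ge\eps_kB_k$ on $[\tau,t_k']$, for some $B_k\le0$ with $B_k\to B$. So the second line of \eqref{l1} holds for $t\ge\tau$. It extends to $t<\tau$, because $\bar M(t)<\bar M(\tau)$ and $B_k\le0$. This contradicts Lemma \ref{land}.

\emph{Step 3: separation.} Consider the set of $z\in\R^3$ such that, for some $(\pi,r)\in\Pi\times I$,
\[
z_0>c(\pi)-r\bar l,\qquad z_1=\mu(\pi),\qquad z_2>-\nu(\pi)-r\bar\gamma .
\]
It is convex and does not contain $0$. So there is $\lambda\ne0$ with $\lambda^\top z\ge0$ on this set. Necessarily $\lambda_0,\lambda_2\ge0$, and
\begin{equation}\label{sep}
\lambda_0c(\pi)+\lambda_1\mu(\pi)-\lambda_2\nu(\pi)\ge r(\lambda_0\bar l+\lambda_2\bar\gamma)\qquad\text{on }\Pi\times I .
\end{equation}

Let $F(\chi,\pi)$ be the left side of \eqref{goal}. Taking $r=0$ gives $\inf_\Pi\max_\Gamma F\ge0$. The function $F$ is affine in each variable and weakly continuous in $\chi$, both sets are convex, and $\Gamma$ is weakly compact. Under these conditions the minimax theorem \cite{F} gives $\max_\Gamma\inf_\Pi F=\inf_\Pi\max_\Gamma F$. Hence \eqref{goal} holds for some $\chi\in\Gamma$.

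Taking $\pi=0$ and $r=1$ in \eqref{sep} gives
\[
\gamma\lambda_2\le\bar\gamma\lambda_2\le-\bar l\lambda_0\le\beta\lambda_0 .
\]
If $g$ does not depend on $u$, we may also take $r=-1$, so $\lambda_0\bar l+\lambda_2\bar\gamma=0$. Then \eqref{H2} follows from \eqref{avg} and Lemma \ref{ham}(b), with $\phi=\lambda_0\Psi+\lambda_1\Phi-\lambda_2g$.

\medskip
\textbf{Case (iii).} Fix $\pi$. For each small $\eps$, take an $\eps$-limit and a time $t_\eps$ as in \eqref{tstar}. Since $|M-\bar M|\le K\sqrt\eps$, we have $t_\eps\to T$. If $\mu(\pi)<0$, then \eqref{v1} gives $M(t_\eps)<\alpha$. Hence $t_\eps=T$ and $c(\pi)\ge0$. Applying (S) to $\{(c(\pi),\mu(\pi)):\pi\in\Pi\}$ gives \eqref{goal} with $\lambda_1\ge0$.

Suppose now that $\kappa=\max(\bar\kappa,0)$ is finite, and let $\pi$ be arbitrary. Whether $t_\eps<T$ or $t_\eps=T$, \eqref{tstar} and \eqref{v1} give
\[
\alpha-\bar M(t_\eps)=\big(M(t_\eps)-\bar M(t_\eps)\big)^+=\eps\big(\mu(\pi)^++o(1)\big).
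\]
By the definition of $\bar\kappa$,
\begin{equation}\label{kap}
0\le C(t_\eps)-\bar C(\tau)\le\eps\big(c(\pi)+\kappa\mu(\pi)^++o(1)\big).
\end{equation}
Thus (S) applies to $\{(c(\pi),c(\pi)+\kappa\mu(\pi)):\pi\in\Pi\}$. It gives \eqref{goal} with $\lambda_0=1$ and $\lambda_1=\rho_1\kappa$.

\medskip
\textbf{Case (iv).} For small $\eps$, every $\eps$-limit has $M<\alpha$ on $[0,T]$. So $t^*=T$ in \eqref{tstar}, and \eqref{v1} gives $c(\pi)\ge0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) The left difference quotients of $(\bar C,\bar M)$ at $\tau$ have a limit point $(l,h)$ with $h>0$. Lemma \ref{vel}(a) gives $h^+>0$ and $-l/h\le\kappa^*$. By \eqref{H1} and Lemma \ref{ham}(b), $\lambda_0\bar C+\lambda_1\bar M$ has left derivative zero at $\tau$, so $\lambda_0l+\lambda_1h=0$. Hence $\lambda_0>0$, and we normalize $\lambda_0=1$. Then $\lambda_1=-l/h\le\kappa^*$, while \eqref{H1} gives $\lambda_1\ge\kappa^*$.

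(b) Here $h^+>0$. If $\lambda_0=0$, then \eqref{H1} reads $h^-=0$ or $h^+=0$, according to the sign of $\lambda_1$.

(c) Let $\mu(\pi)>0$. For small $\eps$, an $\eps$-limit has $M(\tau)>\alpha$. So the time $t_\eps$ from \eqref{tstar} satisfies $t_\eps<\tau$, $t_\eps\to\tau$ and $\alpha-\bar M(t_\eps)=\eps(\mu(\pi)+o(1))$. Thus \eqref{kap} holds with $\kappa=\max(\bar\kappa,0)$. Now apply (S) to $\{(c(\pi)+\kappa\mu(\pi),-\mu(\pi)):\pi\in\Pi\}$.
\end{proof}

\section{Conclusion}

Under Assumptions \ref{A1} and \ref{A2}, which concern only the data, every optimal control of problem \eqref{sde}--\eqref{cost} satisfies a global maximum principle. Two multipliers are enough unless the level is reached before $T$ at a moment when no control can give the mean a positive slope. In that case a third multiplier is sufficient, and in general necessary. If $g$ depends on the control in that case, we have proved the bound $\gamma\lambda_2\le\beta\lambda_0$ but no analogue of the identity \eqref{H2}. That question, several simultaneous targets, and data that grow with the control are left open.

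\appendix
\section{Convex control domains}

For a convex domain, the local principle needs only the orders of differentiability used in \cite{Y}. In this appendix we drop the equation for $P$ and the second components of $\zeta$, $\partial\phi$ and $\Gamma$. We also redefine
\[
\cH(t,u)=H_u(\bar X(t),\bar u(t),p(t),q(t))^\top(u-\bar u(t)).
\]

\begin{theorem}
Let $U$ be compact and convex. Let $b,\sigma,f$ be $C^1$ in $(x,u)$, $\Psi\in C^2$ and $\Phi\in C^3$, with all these derivatives of polynomial growth and $b_x,\sigma_x$ bounded. Then Theorem \ref{main} holds with the definitions above and two changes. In case (i), \eqref{H1} is replaced by \eqref{bal}, for some limit point $(\bar l,\bar h)$ of the left difference quotients of $(\bar C,\bar M)$ at $\tau$. In case (ii), the further properties are omitted.
\end{theorem}

\begin{proof}
The functions $\ell,g,g_x$ are regular. For $\pi=\sum_ia_i[u_i]$, put $w=\sum_ia_i(u_i-\bar u)$, and redefine $u^{\eps,n,a}=\bar u+\eps w$ for all $n$. The curves of this control are continuous in $a$, so they form the only $\eps$-limit of $\pi$. Let
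\[
\mathrm dy=(b_xy+b_uw)\dd t+\sum_j(\sigma^j_xy+\sigma^j_uw)\dd W^j,\qquad y(0)=0 .
\]
By the classical estimate for convex variations \cite{Be}, $\eps^{-1}(X^{\bar u+\eps w}-\bar X)$ is bounded in every $L^\varrho$ and converges to $y$ in $L^2$, uniformly in $t$ and in bounded $a$. It\^o's formula for $p^\top y$ gives
\[
\Lambda(\lambda_0,\xi;\pi)=\E\Big[\xi^\top y(\tau)+\lambda_0\int_0^\tau(f_x^\top y+f_u^\top w)\dd t\Big].
\]
The process $y$ is continuous in $L^2$, and $w=0$ on $[t_0,T]$. First-order Taylor expansions of $f,\Psi,\Phi$ and $g(\cdot,\bar u(t))$, together with (R), therefore give all the assertions of Lemma \ref{var}.

Lemmas \ref{vel}, \ref{land} and \ref{ham}(a) now hold with the same proofs. So do cases (iii) and (iv), and case (i) up to \eqref{bal}. In case (ii) we may again assume that $\mu$ takes both signs. Apply Lemma \ref{land} with $t_k=\tau$ and $A=B_k=0$, and carry out the separation and minimax arguments of Step 3 with $r=0$.
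\end{proof}

\begin{thebibliography}{99}
\bibitem{AA} A. V. Arutyunov and S. M. Aseev, Investigation of the degeneracy phenomenon of the maximum principle for optimal control problems with state constraints, \emph{SIAM J. Control Optim.} 35 (1997), 930--952.
\bibitem{Be} A. Bensoussan, Lectures on stochastic control, in \emph{Nonlinear Filtering and Stochastic Control}, Lecture Notes in Math. 972, Springer, 1982, 1--62.
\bibitem{Bi} J.-M. Bismut, An introductory approach to duality in optimal stochastic control, \emph{SIAM Rev.} 20 (1978), 62--78.
\bibitem{BLP} R. Bonalli, T. Lew and M. Pavone, Sequential convex programming for non-linear stochastic optimal control, arXiv:2009.05182.
\bibitem{CMN} P. Cannarsa, M. Mazzola and K. T. Nguyen, On the structure of the value function of optimal exit time problems, arXiv:2406.06409.
\bibitem{CPS} P. Cannarsa, C. Pignotti and C. Sinestrari, Semiconcavity for optimal control problems with exit time, \emph{Discrete Contin. Dynam. Systems} 6 (2000), 975--997.
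\bibitem{CLV} F. H. Clarke, P. D. Loewen and R. B. Vinter, Differential inclusions with free time, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 5 (1988), 573--593.
\bibitem{F} K. Fan, Minimax theorems, \emph{Proc. Nat. Acad. Sci. USA} 39 (1953), 42--47.
\bibitem{I} R. Isaacs, \emph{Differential Games}, Wiley, 1965.
\bibitem{LY} X. Li and J. Yong, \emph{Optimal Control Theory for Infinite Dimensional Systems}, Birkh\"auser, 1995.
\bibitem{P} S. Peng, A general stochastic maximum principle for optimal control problems, \emph{SIAM J. Control Optim.} 28 (1990), 966--979.
\bibitem{SY} J. Shi and S. Yang, Stochastic maximum principle for optimal control problem with varying terminal time and non-convex control domain, arXiv:2409.02491.
\bibitem{WY} J. Wang and S. Yang, Stochastic maximum principle for recursive optimal control problems with varying terminal time, arXiv:2304.07026.
\bibitem{Y} S. Yang, A varying terminal time structure for stochastic optimal control under constrained condition, arXiv:1905.03526.
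\bibitem{Y2} S. Yang, Minimum-time stochastic optimal control problems under mean constraints and application to portfolio investment, arXiv:2510.07765.
\bibitem{YZ} J. Yong and X. Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer, 1999.
\end{thebibliography}

\end{document}
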